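# Black-box dynamics suffice for convex Reinforcement Learning with a realizable value or model class

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that sampling the dynamics is enough to solve convex Reinforcement Learning (RL) problems, given a realizable function class. In these problems, a bounded continuous state moves by a random affine map and the rewards are concave and Lipschitz. Both may depend on an arbitrary context that the actions do not influence.

Suppose the optimal value function is one of $K$ known functions and the continuous state of the simulator can be set. Then a value-based method finds a near-optimal planning policy with a number of calls polynomial in the problem parameters and $\log K$. It needs no coverage, rank or completeness condition. It runs in polynomial time when the optimal value is a bounded nonnegative combination of given concave features.

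If instead the true model is one of $K$ known convex models, Boltzmann exploration needs a number of ordinary episodes polynomial in the same quantities, though its planning step is not efficient. Without contexts and with known rewards, no class has to be given at all.

## 1 Introduction

An RL method can treat the dynamics as a black box that produces transitions. It can also open a model of the dynamics, to differentiate through it or to hand it to a solver. We would like to know on which problems the second option is needed.

Sun et al. (2019) gave problems that are intractable for methods that see states only through optimal value functions and policies. Pinon et al. (2025) extended this limitation to methods that also plan with a simulator, such as AlphaZero. Among the possible remedies, they list planning with an explicit model and backpropagation through the model. They leave open the search for general conditions under which the limitation appears.

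Problems with affine dynamics and concave rewards are the natural test, because these two remedies are at their best there. Once the noise is fixed, the return is a concave function of the actions. A method that only samples cannot fix the noise, so it never observes this function.

Existing results do not settle this case. General guarantees for convex problems use the coefficients of the dynamics, and their cost is still exponential in the horizon (Shapiro & Nemirovski, 2005; Lan & Zhou, 2021) or in the dimension (Lan, 2022). Value function approximation is meant to remove such costs. In general, however, a class containing the optimal value does not suffice (Krishnamurthy et al., 2016), even when the class is linear (Weisz et al., 2022; Kane et al., 2022). Positive results add conditions such as a low Bellman rank, a low eluder dimension or coverability (Jiang et al., 2017; Jin et al., 2021; Mhammedi et al., 2024). Convex problems need not satisfy them.

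In this work, we prove that convexity can replace these conditions. Our main method learns only value functions and uses the dynamics only as a sampler. It reads the gradient of its current value function as a price and searches for the state it would prefer at that price. It then raises the value of that state and lowers the value of the state it reached. We show that these comparisons bound the loss against the optimal policy, with errors that add up over the horizon instead of multiplying.

Our second contribution concerns ordinary episodes. On a convex problem, a Lipschitz Boltzmann policy at low temperature is near-optimal as soon as its Bellman residual is small *on its own trajectories*. This gives a polynomial sample complexity for any realizable class of convex models.

To our knowledge, these are the first guarantees for general convex problems that use sampled transitions only and are polynomial in both dimension and horizon. We use "black-box" in the broad sense that the dynamics is only sampled. We do not impose the symmetry or value-profile restrictions of the works above. In particular, our main method reads gradients of its value function.

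Section 2 fixes the notation and Section 3 defines the problems. Section 4 states the main theorem and Section 5 treats episodes. Section 6 discusses related methods and the limits of the results, and Section 7 concludes. The complete proofs are in Appendices A and B.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for the unit ball centered at the origin. All maps are assumed measurable.

An RL problem is a Markov Decision Process with steps $t=0,\dots,H$ and rewards in $[0,1]$. The expected return of a policy $\pi$ is $J(\pi)$, and its maximum is $J^*$. The optimal value functions are $V_t^*$ and $Q_t^*$, with $V_H^*=0$. For a function $V$ on the states of step $t+1$, $T_tV(s,a)$ is the expected reward plus the expected value of $V$ at the next state.

We use two classical facts. The first is the performance difference identity (Kakade & Langford, 2002):
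$$J^*-J(\pi)=\sum_{t=0}^{H-1}\mathbb E_\pi\big[V_t^*(s_t)-Q_t^*(s_t,a_t)\big].\tag{1}$$

The second concerns the Hedge algorithm on a set of at most $K\ge2$ elements (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Hedge starts from uniform weights $w^1$. In round $i\le N$, it receives a gain function $g^i$ with values in $[-B,B]$, multiplies each weight by $\exp\big(B^{-1}\sqrt{2\ln K/N}\,g^i(f)\big)$, and normalizes. For every sequence of gains and every distribution $p$,
$$\sum_{i=1}^N\langle p-w^i,g^i\rangle\le B\sqrt{2N\ln K}.\tag{2}$$

## 3 Formalization of convex problems and black-box access

**Definition 3.1.** An RL problem is *convex*, with constants $L,R\ge1$, if the following hold.

1. The action set $\mathcal A\subset\mathbb R^m$ and the sets $X_0,\dots,X_H\subset\mathbb R^n$ are known, compact and convex. Each contains $\mathbb B$ and is contained in $R\mathbb B$. We write $Z_t=X_t\times\mathcal A$.
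2. A state at step $t$ is a pair $(\xi,x)$, where $x\in X_t$ and the *context* $\xi$ lies in an arbitrary space.
3. At step $t$, a pair $(\xi',G)$ is drawn from a law that depends only on $(t,\xi)$. Here $G:Z_t\to X_{t+1}$ is an affine map. The next state is $(\xi',G(x,a))$.
4. The mean reward $r_t(\xi,\cdot)$ is concave and $L$-Lipschitz on $Z_t$.

Throughout, $\Lambda$ is a fixed number with $\Lambda\ge HLR$. A quantity polynomial in $H$, $L$ and $R$ is therefore polynomial in $\Lambda$.

**Definition 3.2.** In a *black-box call*, the method supplies a step $t$, a context it has already met at that step, and any $(x,a)\in Z_t$. It receives a reward and a next state, drawn with fresh randomness. Drawing an initial state also counts as a call.

The map $G$ is never revealed and cannot be applied to a second point.

**Definition 3.3.** A *candidate* for step $t$ is a function $f(\xi,x)$ that is concave and $\Lambda$-Lipschitz in $x\in\mathbb R^n$, with $|f|\le\Lambda$ for $x\in X_t$.

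The function $V_t^*$ always extends to a candidate (Lemma A.3).

**Interpretation and examples.** Definition 3.1 covers bounded linear systems with multiplicative noise or random switching and convex costs. It also covers inventory control with backlogs, where the context can hold the whole history of demands and prices. The noise may be degenerate, and no controllability is assumed.

The usual structural parameters can be large on these problems. The dynamics $x'=a$ has infinite coverability. The concave functions $1-\max\{0,\langle v,a\rangle-1/2\}$, with $|v|=1$, have exponential eluder dimension (see Dong et al., 2021).

The family of Pinon et al. (2025) has a convex counterpart. Allow fractional actions, and let the reward be the smallest agreement between an action and its bit of the hidden word. Each action is still critical and of unknown effect, and a single reward still aggregates them.

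## 4 Main theorem: value learning with black-box dynamics

The method keeps a concave estimate $U_t$ of each $V_t^*$. With $u$ uniform in $\mathbb B$ and a small $\sigma>0$, define
$$\tilde Q_t(\xi,z)=r_t(\xi,z)+\mathbb E\,U_{t+1}\big(\xi',G(z)+\sigma u\big).$$
This function is concave in $z$, and one call gives an unbiased estimate of it. We write Maximize for the derivative-free routine of Lemma A.2. From such estimates, it returns a point whose expected suboptimality is at most $\zeta$.

**Algorithm 1.** Value learning with prices.

*Parameters:* $N,\sigma,\zeta$. *Input:* sets of candidates $\mathcal F_1,\dots,\mathcal F_{H-1}$.

Start one copy of Hedge on each $\mathcal F_t$, with weights $w_t$ and $B=2\Lambda R$. For $i=1,\dots,N$:

1. Set $U_t=\sum_fw_t(f)f$ for $0<t<H$, and $U_H=0$.
2. Let $\pi_i$ be the policy that plays Maximize$\big(a\mapsto\tilde Q_t(\xi,x,a)\big)$ in state $(\xi,x)$ at step $t$.
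3. Draw $\tau$ uniformly in $\{0,\dots,H-1\}$. Follow $\pi_i$ from an initial state to obtain $(\xi_\tau,x_\tau)$ and $a_\tau$. Set $y_\tau=x_\tau$.
4. For $t=\tau+1,\dots,H-1$:
   - obtain $(\xi_t,x_t)$ from a call at $(\xi_{t-1},y_{t-1},a_{t-1})$;
   - set $\lambda_t=\nabla_xU_t(\xi_t,x_t+\sigma u_t)$, with $u_t$ uniform in $\mathbb B$;
   - set $(y_t,a_t)=$ Maximize$\big((y,a)\mapsto\tilde Q_t(\xi_t,y,a)-\langle\lambda_t,y\rangle\big)$ over $Z_t$;
   - update $w_t$ with the gain $f\mapsto f(\xi_t,y_t)-f(\xi_t,x_t)$.

*Output* $\pi_i$ for a uniformly random $i$.

As with AlphaZero, the output policy calls the simulator when it chooses an action. It looks only one step ahead.

**Theorem 4.1.** Consider a convex RL problem and sets $\mathcal F_t$ of at most $K\ge2$ candidates. Suppose that, for $0<t<H$, $V_t^*$ is uniformly within $\epsilon_0$ of a convex combination of $\mathcal F_t$. For any $\epsilon\in(0,1)$, Algorithm 1 with the parameters of Appendix A satisfies the following.

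1. Its output $\pi$ has $\mathbb E[J^*-J(\pi)]\le\epsilon+H^2\epsilon_0$.
2. It runs $N=\lceil32H^4\Lambda^2R^2\epsilon^{-2}\ln K\rceil$ rounds. Each round, and each decision of $\pi$, uses a number of black-box calls polynomial in $n,m,\Lambda$ and $1/\epsilon$.
3. Its number of operations is polynomial in $n,m,\Lambda,1/\epsilon$ and $K$. We count as one operation the evaluation of a candidate or of its gradient, and a projection on $X_t$ or $\mathcal A$.

The approximation error is multiplied by $H^2$, whatever the dimension. No such bound is achievable with polynomially many samples on general problems (Du et al., 2020).

The proof is in Appendix A, and we give the idea here. At step $t$, the rollout reaches $x_t$ and quotes the price $\lambda_t$. If $\lambda_t$ were a supergradient of $V_t^*$ at $x_t$, the previous decision would be optimal. In general, the loss of that decision is at most the expected amount by which $\lambda_t$ fails to be a supergradient. This is where the affine dynamics is used.

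That amount can be measured at the best state for the price $\lambda_t$. The state $y_t$ is the method's guess of this best state, and the loss of the guess is controlled in the same way by the next price. The recursion telescopes. Up to small additive errors,
$$\mathbb E\big[V^*_\tau(s_\tau)-Q^*_\tau(s_\tau,a_\tau)\big]\le\mathbb E\sum_{t>\tau}\Big[(V_t^*-U_t)(\xi_t,y_t)-(V_t^*-U_t)(\xi_t,x_t)\Big].$$
Summed over the rounds, the right-hand side is the regret of Hedge against $V^*$. The method never needs to cover the trajectories of the optimal policy.

**Other function classes.** The concavity of the candidates costs nothing in the number of calls.

**Corollary 4.2.** On a convex RL problem, expected suboptimality $\epsilon$ is achieved in each of the following cases.

1. Each $V_t^*$ belongs to an arbitrary known set of at most $K\ge2$ functions. Then $\mathrm{poly}(n,m,\Lambda,1/\epsilon)\log K$ calls suffice.
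2. $V_t^*=\langle c_t,\phi_t\rangle$ for known features $\phi_t$ with values in the unit ball of $\mathbb R^k$, and $|c_t|\le W$. Then $\mathrm{poly}(n,m,\Lambda,1/\epsilon,k,\log(2+W))$ calls suffice.
3. $V_t^*=\sum_{j\le k}c_{t,j}\phi_{t,j}$ with $c_{t,j}\ge0$ and $\sum_jc_{t,j}\le W$. The known features are concave and $1$-Lipschitz in $x\in\mathbb R^n$, and bounded by $1$ in absolute value on $X_t$. Then $\mathrm{poly}(n,m,\Lambda,1/\epsilon,k,W)$ calls *and operations* suffice.

Thus, on any family of convex problems whose optimal values have short descriptions, opening the dynamics can save at most a polynomial number of samples.

## 5 Learning from episodes alone

We now remove the simulator. The method can only play episodes from the initial distribution.

Let $\mu$ be the uniform probability measure on $\mathcal A$. Given bounded functions $Q_0,\dots,Q_{H-1}$ and $\beta>0$, set $V_H=0$ and
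$$V_t(s)=\frac1\beta\ln\int e^{\beta Q_t(s,a)}\,d\mu(a),\qquad\pi_t(a|s)=e^{\beta(Q_t(s,a)-V_t(s))}.\tag{3}$$
The Boltzmann policy $\pi$ has density $\pi_t(\cdot|s)$ with respect to $\mu$.

**Proposition 5.1.** Consider a convex RL problem, and suppose that each $Q_t$ satisfies
$$|Q_t(\xi,x,a)-Q_t(\xi,y,b)|\le\Lambda\big(|x-y|+|a-b|\big).\tag{4}$$
Then, with $C=H(2m+6\beta\Lambda R)$,
$$J^*-J(\pi)\le\frac{2Hm}{\beta}+4C\sum_{t=0}^{H-1}\mathbb E_\pi\big|T_tV_{t+1}(s_t,a_t)-Q_t(s_t,a_t)\big|.$$

On general problems, such a bound needs a coefficient comparing the trajectories of $\pi$ with those of the optimal policy. Here the two may be far apart. The proof moves each trajectory of $\pi$ a fraction $1/C$ of the way towards the optimal trajectory driven by the same noise. Concavity shows that this recovers the same fraction of the lost return. The move is small enough that $\pi$ already covers the result.

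A *one-step model* $M$ consists of a mean reward and a law of $(\xi',G)$ as in Definition 3.1. We write $T_M$ for its operator.

**Algorithm 2.** Boltzmann exploration in an averaged model.

*Parameters:* $N,\beta$. *Input:* sets of one-step models $\mathcal M_0,\dots,\mathcal M_{H-1}$.

Start one copy of Hedge on each $\mathcal M_t$, with weights $w_t$ and $B=H^2$. For $i=1,\dots,N$:

1. For $t=H-1,\dots,0$, set $Q_t=\sum_Mw_t(M)\,T_MV_{t+1}$, and define $V_t$ and the policy by (3).
2. Play one episode. Let $Y_t$ be the reward of step $t$ plus $V_{t+1}(s_{t+1})$.
3. Update each $w_t$ with the gain $M\mapsto\big(Y_t-Q_t(s_t,a_t)\big)\,T_MV_{t+1}(s_t,a_t)$.

*Output* the policy of a uniformly random episode.

The update of step $t$ sees the next state only through its value, as in the dataset of the interface of Pinon et al. (2025). Step 1 uses no data, but it is not computationally efficient in general.

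**Theorem 5.2.** Consider a convex RL problem, sets $\mathcal M_t$ of at most $K\ge2$ one-step models, and $\epsilon\in(0,1)$. Set $\beta=4Hm/\epsilon$ and $\alpha=\epsilon/(8HC)$, with $C$ as in Proposition 5.1. Suppose that each $\mathcal M_t$ carries a distribution $p_t$ with
$$\Big\|T_tV-\sum_Mp_t(M)\,T_MV\Big\|_\infty\le\frac{\alpha^2}{2H}\tag{5}$$
for every $V$ that takes values in $[0,H]$ and is $\Lambda$-Lipschitz in $x$. Then Algorithm 2 with $N=\lceil8H^4\alpha^{-4}\ln K\rceil$ episodes outputs a policy with $\mathbb E[J^*-J(\pi)]\le\epsilon$.

Condition (5) holds when $\mathcal M_t$ contains the true model. Since it allows mixtures, it also gives a result with no realizability assumption.

**Corollary 5.3.** Consider a convex RL problem with a single context and known mean rewards. The law of the affine map at each step is arbitrary and unknown. Then $\mathrm{poly}(n,m,\Lambda,1/\epsilon)$ episodes suffice for expected suboptimality $\epsilon$.

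The law of the coefficients need not be identifiable here. For instance, uniformly random rotations and uniformly random reflections of the plane produce the same transitions.

## 6 Related methods and limits of the results

**Duality in dynamic programming.** Rollouts along prices appear in the dual form of stochastic dual dynamic programming (Leclère et al., 2020). Adjusting prices is the basis of decomposition methods (Barty et al., 2010). These methods use the explicit coefficients. Algorithm 1 combines the idea with an update in the style of the structured perceptron (Collins, 2002). The new step is the inequality that turns the rollout into an online learning problem with $V^*$ as comparator.

**Approximate linear programming.** This approach also needs only the optimal value to be well approximated. Its guarantees require constraints sampled from a distribution tied to the optimal policy (de Farias & Van Roy, 2004), or a small set of core states (Shariff & Szepesvári, 2020). Theorem 4.1 requires neither.

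**Online learning of models.** Algorithm 2 uses soft value iteration (Haarnoja et al., 2017) and value-targeted regression (Ayoub et al., 2020). Its analysis follows the reduction from decision making to online estimation of Foster et al. (2021). The closest earlier result is that of Dong et al. (2021), who find approximate local maxima in bandits and under deterministic dynamics. Contracting a distribution towards the optimum is a classical device in one-step problems (Blum & Kalai, 1999). Proposition 5.1 applies it to whole trajectories.

**Online control.** Results for linear systems with convex costs typically compete with linear controllers (Agarwal et al., 2019). We compete with all policies.

**Problems that remain hard.** The structural conditions cannot simply be dropped. Take $\max\{0,2\langle v,a\rangle-1\}$ for a hidden unit vector $v$. Used as a reward, or as a next state that is then rewarded linearly, it forces a search exponential in $m$. If actions may influence the context, every finite problem can be embedded through mixed actions, and the bound of Krishnamurthy et al. (2016) applies.

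**What is not proved.** We give a sufficient condition for black-box methods to succeed, not a characterization. We do not know whether Theorem 4.1 holds when the simulator can only return to visited states. Our polynomials have large degrees, which we have not optimized.

## 7 Conclusion

On convex RL problems, a realizable class of polynomial description length makes black-box access sufficient. A class of value functions is enough when the continuous state of the simulator can be set. A class of convex models is enough with ordinary episodes.

Both proofs compare trajectories driven by the same noise, although neither method can reuse the noise. Sampling methods can therefore benefit from convex structure in the dynamics without ever opening them.

## A Main theorem proof

We prove Theorem 4.1, then three supporting lemmas, and finally Corollary 4.2. The parameters are
$$\delta=\frac{\epsilon}{8H^2},\qquad\sigma=\frac{\delta}{\Lambda},\qquad\theta=\frac{\delta\sigma}{2n\Lambda R^2}\le1,\qquad\zeta=\delta\theta.$$

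For a state $(\xi,x)$ at step $t$ and a price $\lambda\in\mathbb R^n$, define the *excess*
$$e_t(\xi,x,\lambda)=\max_{y\in X_t}\big[V_t^*(\xi,y)-V_t^*(\xi,x)-\langle\lambda,y-x\rangle\big].$$

*Proof of Theorem 4.1.* Fix a round, and condition on the earlier rounds and on $\tau$. The functions $U_t$ are then fixed candidates, and $U_H=0$. We omit the contexts from the notation. Write $E_t=e_t(\xi_t,x_t,\lambda_t)$ for $\tau<t<H$. Set $E_H=0$, which agrees with the definition since $V_H^*$ and $\nabla U_H$ both vanish.

**The decision at step $\tau$.** Apply Lemma A.1 with $Z'=\{x_\tau\}\times\mathcal A$ and $\lambda=0$, and take for $z$ the point with the optimal action. The expected suboptimality of Maximize is at most $\delta\theta$, and the next call uses fresh randomness. Hence
$$\mathbb E\big[V_\tau^*(x_\tau)-Q_\tau^*(x_\tau,a_\tau)\big]\le\mathbb EE_{\tau+1}+2\delta.\tag{6}$$

**The later steps.** Let $\tau<t<H$. Apply Lemma A.1 with $Z'=Z_t$, $\lambda=\lambda_t$ and $\hat z=(y_t,a_t)$. Maximize over $z$, and use $Q_t^*(y_t,a_t)\le V_t^*(y_t)$. This gives
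$$\mathbb E\max_{y\in X_t}\big[V_t^*(y)-\langle\lambda_t,y\rangle\big]\le\mathbb E\big[V_t^*(y_t)-\langle\lambda_t,y_t\rangle\big]+\mathbb EE_{t+1}+2\delta.$$
Subtracting $\mathbb E[V_t^*(x_t)-\langle\lambda_t,x_t\rangle]$ from both sides, we get
$$\mathbb EE_t\le\mathbb E\big[V_t^*(y_t)-V_t^*(x_t)-\langle\lambda_t,y_t-x_t\rangle\big]+\mathbb EE_{t+1}+2\delta.\tag{7}$$
Since $U_t$ is concave and $\Lambda$-Lipschitz, and $\Lambda\sigma=\delta$,
$$U_t(y_t)\le U_t(x_t+\sigma u_t)+\langle\lambda_t,y_t-x_t-\sigma u_t\rangle\le U_t(x_t)+\langle\lambda_t,y_t-x_t\rangle+2\delta.\tag{8}$$

For any function $f$, let $g_t(f)=f(\xi_t,y_t)-f(\xi_t,x_t)$ if $t>\tau$, and $g_t(f)=0$ otherwise. Insert (8) into (7), sum over $t$, and use (6):
$$\mathbb E\big[V_\tau^*(x_\tau)-Q_\tau^*(x_\tau,a_\tau)\big]\le\sum_{t=1}^{H-1}\mathbb E\big[g_t(V_t^*)-g_t(U_t)\big]+4H\delta.\tag{9}$$

**Summing over the rounds.** Let $\hat V_t$ be the convex combination of $\mathcal F_t$ given by the assumption. For $t>\tau$, we have $g_t(V_t^*)\le g_t(\hat V_t)+2\epsilon_0$. On average over $\tau$, there are $(H-1)/2$ such steps. We average (9) over $\tau$, apply (1), and mark the round by a superscript:
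$$\mathbb E[J^*-J(\pi_i)]\le H\sum_{t=1}^{H-1}\mathbb E\big[g_t^i(\hat V_t)-g_t^i(U_t^i)\big]+H^2\epsilon_0+4H^2\delta.$$
The map $g_t^i$ is linear in $f$. On candidates it is at most $2\Lambda R$ in absolute value, because $|y_t-x_t|\le2R$. Thus (2) applies for each $t$, and
$$\frac1N\sum_{i=1}^N\mathbb E[J^*-J(\pi_i)]\le2H^2\Lambda R\sqrt{\frac{2\ln K}{N}}+H^2\epsilon_0+\frac\epsilon2\le\epsilon+H^2\epsilon_0.$$
This is the first claim.

**Cost.** A round runs Maximize $H$ times and makes at most $H$ other calls. A decision of the output policy runs it once.

Each map $G$ sends $\mathbb B\subset Z_t$ into $R\mathbb B$, so its linear part has operator norm at most $R$. Also, $|\lambda_t|\le\Lambda$. Every objective passed to Maximize is therefore concave, with Lipschitz constant at most $L+\Lambda R+\Lambda\le3\Lambda R$. Its one-call estimate is bounded by $1+\Lambda+\delta+\Lambda R\le4\Lambda R$. Its domain, $\mathcal A$ or $Z_t$, lies between $\mathbb B$ and $2R\mathbb B$.

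By Lemma A.2, one run takes $O\big((n+m)^2\Lambda^4R^8\zeta^{-4}\big)$ calls. Each call, gradient and Hedge update costs a number of operations polynomial in $n$, $m$ and $K$. The other two claims follow. ∎

We use the following smoothing identity (Flaxman et al., 2005). Let $h$ be Lipschitz on $\mathbb R^d$, let $u$ be uniform in $\mathbb B$, and let $v$ be uniform on the unit sphere. Then $h_\rho(x)=\mathbb Eh(x+\rho u)$ is differentiable, and
$$\nabla h_\rho(x)=\mathbb E\,\nabla h(x+\rho u)=\frac d\rho\,\mathbb E\big[h(x+\rho v)\,v\big].\tag{10}$$
The gradient in the middle exists almost surely.

**Lemma A.1.** Fix $t<H$, a context $\xi$, a price $\lambda$, a compact convex set $Z'\subset Z_t$ and a point $\hat z=(\hat y,\hat a)\in Z'$. Let $U_{t+1}$ be a candidate. Define
$$\psi(y,a)=\tilde Q_t(\xi,y,a)-\langle\lambda,y\rangle,\qquad\kappa=\max_{Z'}\psi-\psi(\hat z).$$
Let $(\xi',x')$ be a next state drawn from $(\xi,\hat z)$, and let $\lambda'=\nabla_xU_{t+1}(\xi',x'+\sigma u)$. Then, for every $z=(y,a)\in Z'$,
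$$Q_t^*(\xi,z)-Q_t^*(\xi,\hat z)-\langle\lambda,y-\hat y\rangle\le\mathbb E\,e_{t+1}(\xi',x',\lambda')+\frac\kappa\theta+\delta.$$

*Proof.* Let $G$ be the hidden map of the transition, so that $x'=G(\hat z)$. Put $D=G(z)-G(\hat z)$, so that $|D|\le2R$. Let $h(x)=\mathbb E_uU_{t+1}(\xi',x+\sigma u)$.

By (10), $\nabla h$ is $(n\Lambda/\sigma)$-Lipschitz, and $\mathbb E[\lambda'\mid\xi',G]=\nabla h(x')$. The point $z_\theta=\hat z+\theta(z-\hat z)$ belongs to $Z'$. Since $G$ is affine, $G(z_\theta)=x'+\theta D$. Therefore
$$h(G(z_\theta))-h(x')\ge\theta\langle\nabla h(x'),D\rangle-\frac{2n\Lambda R^2\theta^2}{\sigma}=\theta\big(\langle\nabla h(x'),D\rangle-\delta\big).$$
By concavity, $r_t(\xi,z_\theta)-r_t(\xi,\hat z)\ge\theta\big(r_t(\xi,z)-r_t(\xi,\hat z)\big)$. Insert both bounds into $\psi(z_\theta)-\psi(\hat z)\le\kappa$ and divide by $\theta$:
$$r_t(\xi,z)-r_t(\xi,\hat z)-\langle\lambda,y-\hat y\rangle+\mathbb E\langle\lambda',D\rangle\le\frac\kappa\theta+\delta.\tag{11}$$
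Finally, $G(z)\in X_{t+1}$, so the definition of the excess gives
$$V_{t+1}^*(\xi',G(z))-V_{t+1}^*(\xi',G(\hat z))\le\langle\lambda',D\rangle+e_{t+1}(\xi',x',\lambda').$$
The law of $(\xi',G)$ is the same at $z$ and at $\hat z$. Taking expectations and adding (11) proves the lemma. ∎

The next lemma is the method of Flaxman et al. (2005). We include the argument for completeness.

**Lemma A.2.** Let $Z\subset\mathbb R^d$ be compact and convex, with $\mathbb B\subset Z\subset R'\mathbb B$. Let $\psi$ be concave and $L'$-Lipschitz on $Z$, with $L'\ge1$. Suppose each query returns an unbiased estimate of $\psi$ bounded by $B'\ge1$ in absolute value. For $\zeta\in(0,1)$, a point $\hat z\in Z$ with $\mathbb E[\max\psi-\psi(\hat z)]\le\zeta$ can be found with $O(d^2B'^2L'^2R'^4\zeta^{-4})$ queries and projections.

*Proof.* Let $\rho=\zeta/(2L'(R'+1))$. The ball of radius $\rho$ around any point of $(1-\rho)Z$ lies in $Z$. By (10), one query gives an unbiased estimate of $\nabla\psi_\rho$ at such a point, with norm at most $dB'/\rho$.

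Run $S$ steps of projected stochastic gradient ascent on $(1-\rho)Z$, starting from $0$, with step size $R'\rho/(dB'\sqrt S)$. The standard bound shows that the average iterate $\hat z$ has expected suboptimality at most $R'dB'/(\rho\sqrt S)$ for the concave function $\psi_\rho$.

Jensen's inequality gives $\psi(\hat z)\ge\psi_\rho(\hat z)$. For a maximizer $z^*$ of $\psi$, the Lipschitz bound gives $\psi_\rho((1-\rho)z^*)\ge\psi(z^*)-\zeta/2$. It suffices to take $S=\lceil(2R'dB'/(\rho\zeta))^2\rceil$. ∎

**Lemma A.3.** Consider backward induction in any sequence of one-step models, starting from $V_H=0$. Use either the maximum over actions or the soft maximum (3). Then $Q_t$ and $V_t$ take values in $[0,H-t]$, $Q_t$ satisfies (4), and $V_t$ is $\Lambda$-Lipschitz in $x$. Moreover, $V_t^*$ extends to a candidate.

*Proof.* Both operations on $Q_t(s,\cdot)$ return a number between its infimum and its supremum. This gives the range. Both are also $1$-Lipschitz for the supremum norm.

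Let $\|\cdot\|_t$ and $\|\cdot\|_{\mathcal A}$ be the norms with unit balls $X_t-X_t$ and $\mathcal A-\mathcal A$. Each lies between $|\cdot|/(2R)$ and $|\cdot|/2$. The linear part of $G$ maps $Z_t-Z_t$ into $X_{t+1}-X_{t+1}$, so
$$\|G(x,a)-G(y,b)\|_{t+1}\le\|x-y\|_t+\|a-b\|_{\mathcal A}.$$
The reward is $2LR$-Lipschitz for the norm on the right. If $V_{t+1}$ is $c$-Lipschitz for $\|\cdot\|_{t+1}$, then $Q_t$ is $(c+2LR)$-Lipschitz for that norm, and $V_t$ is $(c+2LR)$-Lipschitz for $\|\cdot\|_t$. By induction, all these constants are at most $2\Lambda$. Returning to the Euclidean norm gives the stated bounds.

Concavity is preserved by affine substitution, expectation and partial maximization over a convex set. Hence $V_t^*(\xi,\cdot)$ is concave. The function $x\mapsto\max_{y\in X_t}[V_t^*(\xi,y)-\Lambda|x-y|]$ is a concave $\Lambda$-Lipschitz extension of it to $\mathbb R^n$. ∎

### A.1 Other function classes

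*Proof of Corollary 4.2.* Suppose a finite set contains a function within $\epsilon_0$ of $V_t^*$. Replace each member by a candidate within $\epsilon_0$ of it on the states of step $t$, and discard the member if there is none. By Lemma A.3, the member close to $V_t^*$ is not discarded. Its replacement is within $2\epsilon_0$ of $V_t^*$.

The first case follows from Theorem 4.1 with $\epsilon_0=0$. For the second, take $\epsilon_0=\epsilon/(4H^2)$ and an $\epsilon_0$-net of $W\mathbb B$ of size at most $(1+2W/\epsilon_0)^k$. Then apply Theorem 4.1 with accuracy $\epsilon/2$.

For the third case, take $\mathcal F_t=\{0,W\phi_{t,1},\dots,W\phi_{t,k}\}$ and replace $\Lambda$ by $\max\{\Lambda,W\}$. Then $V_t^*$ is a convex combination of $k+1$ explicit candidates. ∎

## B Proofs for learning from episodes

*Proof of Proposition 5.1.* Let $\gamma=1/C\le1/2$ and $\Delta_t=T_tV_{t+1}-Q_t$.

**An interpolated trajectory.** Run $\pi$ and a deterministic optimal policy from the same initial state, with the same draws $(\xi',G)$. This is possible because the law of these draws depends only on the step and the context. Call the two trajectories $(x_t,a_t)$ and $(x_t^*,a_t^*)$, and write $s_t=(\xi_t,x_t)$. Define
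$$\bar x_t=(1-\gamma)x_t+\gamma x_t^*,\qquad\bar a_t=(1-\gamma)a_t+\gamma a_t^*,\qquad\bar s_t=(\xi_t,\bar x_t).$$
The maps are affine, so $\bar x_{t+1}=G(\bar x_t,\bar a_t)$. The interpolated trajectory thus follows the true dynamics. By concavity of the rewards, its expected return $\bar J$ satisfies
$$\bar J-J(\pi)\ge\gamma\big(J^*-J(\pi)\big).\tag{12}$$

**Coverage.** Condition on both trajectories up to their states at step $t$. This fixes $a_t^*$. The action $\bar a_t$ then has a density $q_t$ with respect to $\mu$, supported on $(1-\gamma)\mathcal A+\gamma a_t^*\subset\mathcal A$. At $b=(1-\gamma)a+\gamma a_t^*$,
$$q_t(b)=(1-\gamma)^{-m}\pi_t(a|s_t)\le e^{2m\gamma}\pi_t(a|s_t).\tag{13}$$
Both $|\bar x_t-x_t|$ and $|b-a|$ are at most $2R\gamma$. By (4), passing from $(s_t,a)$ to $(\bar s_t,b)$ changes $Q_t$ by at most $4\Lambda R\gamma$ and $V_t$ by at most $2\Lambda R\gamma$. Hence, for every $b$,
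$$q_t(b)\le e^{\gamma(2m+6\beta\Lambda R)}\pi_t(b|\bar s_t)=e^{1/H}\pi_t(b|\bar s_t).$$
The interpolated trajectory has the same initial law and transition kernel as the trajectory of $\pi$. By induction, the law of $(\bar s_t,\bar a_t)$ is at most $e^{(t+1)/H}\le3$ times the law of $(s_t,a_t)$. In particular,
$$\mathbb E|\Delta_t(\bar s_t,\bar a_t)|\le3\,\mathbb E|\Delta_t(s_t,a_t)|.\tag{14}$$

**Comparing the returns.** By (3), $T_tV_{t+1}-V_t=\Delta_t+\beta^{-1}\ln\pi_t$. Summing this identity along each trajectory gives
$$J(\pi)=\mathbb EV_0(s_0)+\sum_t\mathbb E\big[\Delta_t(s_t,a_t)+\beta^{-1}\ln\pi_t(a_t|s_t)\big],$$
$$\bar J=\mathbb EV_0(s_0)+\sum_t\mathbb E\big[\Delta_t(\bar s_t,\bar a_t)+\beta^{-1}\ln\pi_t(\bar a_t|\bar s_t)\big].$$
The Kullback–Leibler divergence is nonnegative. Together with (13), this yields
$$\mathbb E\ln\pi_t(\bar a_t|\bar s_t)\le\mathbb E\ln q_t(\bar a_t)\le\mathbb E\ln\pi_t(a_t|s_t)+2m\gamma.$$
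Subtract the two returns and use (14):
$$\bar J-J(\pi)\le\frac{2Hm\gamma}{\beta}+4\sum_t\mathbb E|\Delta_t(s_t,a_t)|.$$
Combining this with (12) and dividing by $\gamma$ proves the proposition. ∎

*Proof of Theorem 5.2.* A mixture of one-step models is a one-step model. By Lemma A.3, the functions $Q_t$ of each episode satisfy (4), and condition (5) applies to each $V_{t+1}$. The numbers $Y_t$, $Q_t(s_t,a_t)$ and $T_MV_{t+1}(s_t,a_t)$ lie in $[0,H]$, so the gains lie in $[-H^2,H^2]$.

Fix a step $t$ and an episode $i$, and write $g_t^i$ for its gain. Condition on the earlier episodes and on $(s_t,a_t)$. Let $\Delta_t^i=T_tV_{t+1}(s_t,a_t)-Q_t(s_t,a_t)$, which is the conditional mean of $Y_t-Q_t(s_t,a_t)$. The conditional mean of $\langle p_t-w_t^i,g_t^i\rangle$ is therefore
$$\Delta_t^i\Big(\sum_Mp_t(M)\,T_MV_{t+1}(s_t,a_t)-Q_t(s_t,a_t)\Big)\ge(\Delta_t^i)^2-\frac{\alpha^2}{2}.$$
The inequality uses (5) and $|\Delta_t^i|\le H$. Summing over the episodes and applying (2), we get
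$$\frac1N\sum_{i=1}^N\mathbb E(\Delta_t^i)^2\le H^2\sqrt{\frac{2\ln K}{N}}+\frac{\alpha^2}{2}\le\alpha^2.$$
By the Cauchy–Schwarz inequality, the average of $\mathbb E|\Delta_t^i|$ over $i$ is at most $\alpha$. Proposition 5.1 then bounds the expected suboptimality of the output by $2Hm/\beta+4CH\alpha=\epsilon$. ∎

*Proof of Corollary 5.3.* The affine maps from $\mathbb R^{n+m}$ to $\mathbb R^n$ form a vector space of dimension $D=n(n+m+1)$. Equip it with the norm $\max_{z\in Z_t}|G(z)|$. The maps that send $Z_t$ into $X_{t+1}$ lie in the ball of radius $R$.

Let $\rho=\alpha^2/(2H\Lambda)$, and choose a maximal $\rho$-separated set of such maps. It is a $\rho$-net, and it has at most $(1+2R/\rho)^D$ elements by the usual volume argument. Let $\mathcal M_t$ consist of the deterministic models given by these maps and the known reward.

Let $p_t$ be the law of the net point nearest to the true random map. For every $\Lambda$-Lipschitz $V$, the left-hand side of (5) is at most $\Lambda\rho=\alpha^2/(2H)$. Theorem 5.2 therefore applies with $\ln K=O\big(D\ln(1+2R/\rho)\big)$, which is polynomial in the stated parameters. ∎
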